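\documentclass[11pt,twoside,reqno]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{The least preset bound for Geoffrion proper solutions and the Helly number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Geoffrion proper solution with preset bound $\hat M$ is a Pareto solution whose trade-offs do not exceed $\hat M$. Weighted sums provide one when $\hat M\geq m-1$, where $m$ is the number of objectives. We show that every problem with $m$ convex objectives on a given compact set $X$ has such a solution if and only if $\hat M\geq\min\{m,h(X)\}-1$, where $h(X)$ is the Helly number of $X$. Thus, for any number of objectives, the bound $n$ can be met in convex problems with $n$ variables, and the bound $2^n-1$ in convex integer problems. We also give an exact spectral criterion for bounds that depend on the pair of objectives.
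\end{abstract}

\section{Introduction}
A Pareto solution of a multiobjective problem may admit a large gain in one objective at a negligible cost in all the others. Geoffrion \cite{geo} called a solution proper if the ratio of such a gain to the largest accompanying loss is bounded. Existence theorems for these solutions, such as those in \cite{kim}, leave the bound unspecified. Shukla, Dutta, Deb and Kesarwani \cite{shukla} proposed that the decision maker fix the bound $\hat M$ beforehand, and showed that the resulting solutions behave well under approximation. The associated dominance relation is studied in \cite{braun}. Kesarwani, Shukla, Dutta and Deb \cite{kes} gave saddle point and KKT conditions for these solutions.

A bound fixed beforehand may leave no solution at all. It is observed in \cite[Section 4]{kes} that a minimizer of the sum of the $m$ objectives satisfies the bound $m-1$, that Geoffrion's estimate for weighted sums gives nothing smaller, and that particular instances admit smaller bounds. We know of no earlier general guarantee below $m-1$. With many objectives this guarantee says little, and the objectives are often not known in detail when the bound is chosen. We therefore call a bound \emph{safe} for a feasible set $X$ if every problem with $m$ convex objectives on $X$ has a solution satisfying it. Our first question is the following.
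\begin{itemize}
\item \textbf{Q1:} Is there a safe bound that does not depend on the number of objectives? Is there one when some variables are integer?
\end{itemize}
We show that $2^{n_1}(n_2+1)-1$ is safe for compact convex problems with $n_1$ integer and $n_2$ continuous variables. This is one less than the Helly number of $\mathbb{Z}^{n_1}\times\R^{n_2}$, which suggests a more precise question.
\begin{itemize}
\item \textbf{Q2:} What is the least safe bound for a given compact set $X$? Does it decrease if approximate solutions are accepted?
\end{itemize}
The least safe bound is $\min\{m,h(X)\}-1$, for exact and approximate solutions alike. No regularity of $X$ is required. Finally, objectives measured in different units call for a separate bound $M_{ij}$ for each ordered pair, as in cone-based preference models (see \cite{wiecek}).
\begin{itemize}
\item \textbf{Q3:} Which arrays of pairwise bounds are safe?
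\end{itemize}
Form the matrix with zero diagonal and off-diagonal entries $1/M_{ij}$. The array is safe exactly when all principal submatrices of order at most $h(X)$ have spectral radius at most one.

Several earlier results are related to these answers. Ward \cite{ward} and Ehrgott and Nickel \cite{en} describe efficient sets on convex domains through subproblems with few objectives. Such reductions concern efficiency alone. A small trade-off bound requires one point to solve a suitable subproblem for every objective simultaneously. Helly numbers also control optimality certificates \cite{bccww} and centerpoints \cite{bo} for problems with one objective. For linear objectives, the safety of the bound $n$ follows from the Minkowski--Radon centroid inequality (see Remark \ref{rm:linear}). Our combination of a fixed point argument with a bound on the size of a support is in the spirit of Greenberg's theorem on supermajority equilibria \cite{green}.

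Section 2 fixes the definitions and collects the tools. In Section 3 we characterize the Helly number through weighted sums and prove the existence theorem, which answers \textbf{Q1}. In Section 4 we construct, on an arbitrary compact set, the problems that show sharpness, and so answer \textbf{Q2} and \textbf{Q3}. Section 5 contains some closing comments.

\section{Preliminaries and basic tools}
We write $\conv A$ and $\aff A$ for the convex and affine hulls of a set $A$, and $\dim A$ for the dimension of $\aff A$. Norms of vectors are Euclidean, $e=(1,\ldots,1)$, and $e^i$ is the $i$th unit vector. The unit simplex of $\R^m$ is $S^m$, and $\supp w=\{i:w_i\neq0\}$. A map $f:\R^n\to\R^m$ is called convex if all its components are convex. Such a map is continuous. We study the problem
$$\min\ f(x)=(f_1(x),\ldots,f_m(x))\quad\text{subject to } x\in X,$$
where $m\geq2$, $f$ is convex, and $X\subseteq\R^n$ is non-empty but need not be convex. Put $I=\{1,\ldots,m\}$. For $w\in S^m$, let $\Sol(w)$ be the set of minimizers of $\langle w,f\rangle$ on $X$. A \emph{bound array} $M$ is a family of positive numbers $M_{ij}$, where $i,j\in I$ and $i\neq j$.

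\begin{defn}\label{d:geo}
Let $M$ be a bound array and $\epsilon\in\R^m_+$. A point $x_0\in X$ is an $(M,\epsilon)$-Geoffrion proper solution if, whenever $x\in X$ and $f_i(x)<f_i(x_0)-\epsilon_i$, there is $j\neq i$ with
$$f_i(x_0)-f_i(x)-\epsilon_i\leq M_{ij}\bigl(f_j(x)-f_j(x_0)+\epsilon_j\bigr).$$
These points form the set $\G_{M,\epsilon}(f,X)$, written $\G_M(f,X)$ when $\epsilon=0$.
\end{defn}
The right-hand side is necessarily positive, so such a point is $\epsilon$-Pareto optimal. When all $M_{ij}$ equal a scalar $\hat M$, we therefore recover the set $\G_{\hat M,\epsilon}(f,X)$ of \cite{shukla,kes}. As in those papers, it helps to negate the definition. Put
$$D=\bigcup_{i\in I}\{v\in\R^m: v_i<0,\ v_i+M_{ij}v_j<0\text{ for all }j\neq i\}.$$
A point $x_0\in X$ lies outside $\G_{M,\epsilon}(f,X)$ exactly when $f(x)-f(x_0)+\epsilon\in D$ for some $x\in X$. The set $D$ is an open cone, in general not convex, and
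\begin{equation}\label{eq:D}
D-\R^m_+\subseteq D,\qquad -\inte\R^m_+\subseteq D.
\end{equation}
In particular, $\G_{M,\epsilon}(f,X)$ increases with $\epsilon$.

\begin{lem}\label{l:uniform}
If $X$ is compact and $\G_M(f,X)=\emptyset$, then $\G_{M,\eta e}(f,X)=\emptyset$ for some $\eta>0$.
\end{lem}
\textit{Proof:} Since $D$ is open, the sets $X\setminus\G_{M,\eta e}(f,X)$, $\eta>0$, are open in $X$ and cover $X$. They are nested, so one of them equals $X$.\hfill$\Box$\\

\noindent We shall certify properness by one weighted sum for each objective, as the Lagrangians of \cite{kes} do. For $i\in I$ put
$$W_i=\Bigl\{w\in S^m: w_i\geq\sum_{j\neq i}\frac{w_j}{M_{ij}}\Bigr\}.$$

\begin{lem}\label{l:cert}
Let $x_0\in X$. Suppose that for each $i\in I$ there is $w\in W_i$ with $\langle w,f(x)-f(x_0)+\epsilon\rangle\geq0$ for all $x\in X$. Then $x_0\in\G_{M,\epsilon}(f,X)$.
\end{lem}
\textit{Proof:} Suppose that $v=f(x)-f(x_0)+\epsilon$ lies in the $i$th set of the union defining $D$. For the corresponding $w\in W_i$,
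$$\langle w,v\rangle\leq v_i\Bigl(w_i-\sum_{j\neq i}\frac{w_j}{M_{ij}}\Bigr)\leq0.$$
The first inequality is strict if $w\neq e^i$, and the second is strict if $w=e^i$. This contradicts $\langle w,v\rangle\geq0$.\hfill$\Box$

\begin{defn}
A family of convex sets $K_1,\ldots,K_k\subseteq\R^n$, $k\geq2$, is critical for $X$ if $X\cap\bigcap_iK_i=\emptyset$ and $X\cap\bigcap_{i\neq j}K_i\neq\emptyset$ for every $j$. The Helly number $h(X)$ is the supremum, possibly infinite, of the sizes of critical families. For a singleton we put $h(X)=1$.
\end{defn}
Replacing several members of a critical family by their intersection shows that there are critical families of every finite size $k$ with $2\leq k\leq h(X)$. Intersecting all members with a convex set $C$ that meets $X$ shows that $h(X\cap C)\leq h(X)$. By Helly's theorem, $h(X)=\dim X+1$ when $X$ is convex. Moreover,
\begin{equation}\label{eq:mixed}
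h(\mathbb{Z}^{n_1}\times\R^{n_2})=2^{n_1}(n_2+1).
\end{equation}
This is due to Doignon \cite{doignon} for $n_2=0$, and to Hoffman \cite{hoffman} and Averkov and Weismantel \cite{aw} in general.

\begin{defn}
Let $B$ be the matrix with $B_{ii}=0$ and $B_{ij}=1/M_{ij}$ for $i\neq j$. For non-empty $J\subseteq I$, let $\rho(B_J)$ be the spectral radius of its principal submatrix on $J$. The array $M$ is admissible for $X$ if $\rho(B_J)\leq1$ whenever $|J|\leq h(X)$.
\end{defn}
For a scalar bound we have $\rho(B_J)=(|J|-1)/\hat M$. In that case admissibility means
\begin{equation}\label{eq:scalar}
\hat M\geq\min\{m,h(X)\}-1.
\end{equation}

Limits of compact sets are taken in the Hausdorff distance. We use the standard fact that a uniformly bounded sequence of non-empty compact sets has a convergent subsequence. To keep such limits from losing dimension we use Auerbach's classical normalization.

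\begin{lem}\label{l:auer}
If a compact set $Q$ spans $\R^d$ linearly, then there is a linear map $A$ with $\{e^1,\ldots,e^d\}\subseteq AQ\subseteq[-1,1]^d$.
\end{lem}
\textit{Proof:} Choose $z^1,\ldots,z^d\in Q$ maximizing $|\det(z^1,\ldots,z^d)|$, define $Az^i=e^i$, and apply Cramer's rule.\hfill$\Box$

\section{Sparse weights and existence of proper solutions}
Our first aim is to show that a weighted sum never needs more than $h(X)$ objectives. For convex $X$ and a single minimizer, this follows from the optimality conditions and Carath\'eodory's theorem. For a general set we magnify the outcome set near a supporting hyperplane until it becomes flat. The next definition describes the result of this operation.

\begin{defn}\label{d:flat}
Let $X\subseteq\R^n$ be compact. A non-empty compact set $Z\subseteq\R^d$ is a flat limit of $X$ if there are closed convex sets $C_\nu$ meeting $X$ and continuous maps $p_\nu:\R^n\to\R^d$, $q_\nu:\R^n\to\R$, $\nu\in\mathbb{N}$, such that
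\begin{description}
\item[\rm(F1)] $q_\nu+\langle u,p_\nu\rangle$ is convex whenever $\|u\|\leq1$,
\item[\rm(F2)] $\max\{|q_\nu(x)|:x\in X\cap C_\nu\}\to0$,
\item[\rm(F3)] $p_\nu(X\cap C_\nu)\to Z$.
\end{description}
\end{defn}
Taking $q_\nu=0$, we see that any limit of affine images of sets $X\cap C_\nu$ is a flat limit. This includes every non-empty intersection of $X$ with a closed convex set.

For compact $X$ and convex $g:\R^n\to\R^k$, consider the closed convex set $Y(g)=\conv g(X)+\R^k_+$. A \emph{normal} at $y\in Y(g)$ is a vector $w\neq0$ with $\langle w,y'-y\rangle\geq0$ for all $y'\in Y(g)$. Normals belong to $\R^k_+$ and exist exactly at boundary points.

\begin{prop}\label{p:helly}
Let $X$ be compact and let $k\geq2$ be an integer. The following are equivalent.
\begin{description}
\item[$(a)$] $k\leq h(X)$.
\item[$(b)$] For some convex $g:\R^n\to\R^k$, the set $Y(g)$ has a boundary point all of whose normals lie in $\inte\R^k_+$.
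\item[$(c)$] $X$ has a flat limit $Z\subseteq\R^{k-1}$ with $\dim Z=k-1$.
\end{description}
\end{prop}
\textit{Proof:} $(a)\Rightarrow(b)$. Take a critical family $K_1,\ldots,K_k$ and points $x^j\in X\cap\bigcap_{i\neq j}K_i$. Let $g_i$ be the distance to $\conv\{x^j:j\neq i\}$, a compact subset of $K_i$. Then $\sum_ig_i$ has a positive minimum on $X$. Hence the least $s$ with $se\in Y(g)$ is positive, and $se$ is a boundary point. If a normal $w$ at $se$ had $w_j=0$, we would get $0=\langle w,g(x^j)\rangle\geq s\langle w,e\rangle>0$, which is impossible.

\medskip\noindent $(b)\Rightarrow(c)$. Write $Y=Y(g)$ and let $y^0$ be the given boundary point. We proceed in three steps.

\emph{Step 1: an inscribed ball.} For $\eta>0$ the point $y^0+\eta e$ is interior to $Y$. Let $\bar y$ be a boundary point nearest to it, at distance $r\in(0,\eta\sqrt k]$, and put $w=(y^0+\eta e-\bar y)/r$. The closed ball with centre $\bar y+rw$ and radius $r$ lies in $Y$, so $w$ is the only unit normal at $\bar y$. As $\eta\downarrow0$ we have $\bar y\to y^0$, and every cluster point of $w$ is a normal at $y^0$. We may therefore fix $\eta$ so that $c:=\min_iw_i>0$.

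Let $E=w^\perp$, and define $q:\R^n\to\R$ and $p:\R^n\to E$ by
$$g(x)-\bar y=q(x)w+p(x).$$
Then $q\geq0$ on $X$. Let $u\in E$ with $\|u\|\leq c$. Since $w+u\in\R^k_+$, the function $q+\langle u,p\rangle=\langle w+u,g-\bar y\rangle$ is convex, and its minimum on $X$ equals $\min_{y\in Y}\langle w+u,y-\bar y\rangle$. Restricting $y$ to the ball and using $c\leq1$, we obtain
\begin{equation}\label{eq:ball}
\min_{x\in X}\bigl(q(x)+\langle u,p(x)\rangle\bigr)\leq r-r\sqrt{1+\|u\|^2}\leq-\frac r3\|u\|^2.
\end{equation}

For $\delta\geq0$ put $X_\delta=\{x\in X:q(x)\leq\delta\}$. Write $\bar y=\sum_a\lambda_ag(x_a)+v$ with $x_a\in X$, $\lambda_a>0$, $\sum_a\lambda_a=1$ and $v\in\R^k_+$. Taking the inner product with $w$ gives $\sum_a\lambda_aq(x_a)+\langle w,v\rangle=0$. Thus $v=0$ and every $x_a$ lies in $X_0$. Consequently
\begin{equation}\label{eq:zero}
X_0\neq\emptyset\quad\text{and}\quad 0\in\conv p(X_0).
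\end{equation}

\emph{Step 2: the set $p(X_\delta)$ is much wider than $\delta$.} Put
$$\omega(\delta)=\min_{u\in E,\ \|u\|=1}\ \max_{x\in X_\delta}|\langle u,p(x)\rangle|.$$
We claim that $\omega(\delta)/\delta\to\infty$ as $\delta\downarrow0$. Otherwise there are $K>0$, positive numbers $\delta_\nu\to0$ and unit vectors $u_\nu\to u$ in $E$ with
\begin{equation}\label{eq:thin}
|\langle u_\nu,p(x)\rangle|\leq K\delta_\nu\quad\text{for all }x\in X_{\delta_\nu}.
\end{equation}
In particular $\langle u,p\rangle=0$ on $X_0$. Let $T=6K/r$. For large $\nu$ we may apply \eqref{eq:ball} to the vector $T\delta_\nu u_\nu$. This gives $x_\nu\in X$ such that $\alpha_\nu:=-\langle u_\nu,p(x_\nu)\rangle$ satisfies
$$0\leq q(x_\nu)\leq T\delta_\nu(\alpha_\nu-2K\delta_\nu).$$
Hence $\alpha_\nu\geq2K\delta_\nu$, and \eqref{eq:thin} shows that $x_\nu\notin X_{\delta_\nu}$. It follows that
$$\delta_\nu<q(x_\nu)\leq T\delta_\nu\alpha_\nu.$$
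So $\alpha_\nu>1/T$. The numbers $\alpha_\nu$ are bounded, so also $q(x_\nu)\to0$. A cluster point $x$ of $\{x_\nu\}$ then lies in $X_0$ and satisfies $\langle u,p(x)\rangle\leq-1/T$. This contradiction proves the claim.

\emph{Step 3: magnification.} Identify $E$ isometrically with $\R^d$, where $d=k-1$. For small $\delta>0$ we have $\omega(\delta)>0$, so $p(X_\delta)$ spans $\R^d$. Let $A_\delta$ be the map given by Lemma \ref{l:auer} for this set. Each row $\xi$ of $A_\delta$ satisfies $|\langle\xi,p\rangle|\leq1$ on $X_\delta$, whence $\|\xi\|\leq1/\omega(\delta)$. The operator norm therefore satisfies $\|A_\delta\|\leq\sqrt d/\omega(\delta)$. Set
$$C_\delta=\{x\in\R^n:q(x)\leq\delta\},\qquad p_\delta=A_\delta p,\qquad q_\delta=\frac{\|A_\delta\|}{c}\,q.$$
Step 1 gives (F1), and Step 2 gives (F2) as $\delta\downarrow0$. Along some sequence $\delta\downarrow0$, the sets $p_\delta(X_\delta)\subseteq[-1,1]^d$ converge to a compact set $Z$. This set contains $e^1,\ldots,e^d$, and $0\in\conv Z$ by \eqref{eq:zero}. Thus $\dim Z=d$.

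\medskip\noindent $(c)\Rightarrow(a)$. Choose affinely independent points $z^1,\ldots,z^k\in Z$. Let $\ell_1,\ldots,\ell_k$ be the corresponding barycentric coordinates, and let $L>0$ be a common Lipschitz constant for them. By (F1) the functions $G_i=\ell_i\circ p_\nu+Lq_\nu$ are convex, and hence so are the sets
$$K_i=\{x\in C_\nu:G_i(x)\leq1/(2k)\}.$$
For large $\nu$ we have $\sum_iG_i=1+kLq_\nu>1/2$ on $X\cap C_\nu$, so $X\cap\bigcap_iK_i=\emptyset$. By (F3) there are points $x^j_\nu\in X\cap C_\nu$ with $p_\nu(x_\nu^j)\to z^j$. Since $\ell_i(z^j)=0$ for $i\neq j$, we have $x^j_\nu\in\bigcap_{i\neq j}K_i$ for large $\nu$. The family is then critical.\hfill$\Box$

\begin{thm}\label{t:sparse}
Let $X$ be compact, $f$ convex, $w\in S^m$ and $x_1,\ldots,x_s\in\Sol(w)$. Then there is $w'\in S^m$ such that
$$x_1,\ldots,x_s\in\Sol(w'),\qquad \supp w'\subseteq\supp w,\qquad|\supp w'|\leq h(X).$$
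\end{thm}
\textit{Proof:} Among the weights with the first two properties, choose $w'$ with minimal support $J$. We may assume $|J|\geq2$. Put $g=(f_j)_{j\in J}$ and $y=\frac1s\sum_ag(x_a)$. The restriction of $w'$ to $J$ is a normal to $Y(g)$ at $y$, so $y$ is a boundary point.

Let $v$ be any normal at $y$. The average of the numbers $\langle v,g(x_a)\rangle$ is at most $\min_X\langle v,g\rangle$, so every $x_a$ minimizes $\langle v,g\rangle$ on $X$. By the minimality of $J$, no component of $v$ vanishes. Proposition \ref{p:helly} now gives $|J|\leq h(X)$.\hfill$\Box$\\

\noindent We can now prove the existence theorem. It matters here that one sparse weight serves all the points $x_1,\ldots,x_s$, because $\Sol(w)$ need not be convex.

\begin{thm}\label{t:exist}
Let $X$ be compact, $f$ convex, and $M$ admissible for $X$. Then there are $x_0\in X$ and weights $w^i\in W_i$ such that $x_0\in\Sol(w^i)$ for every $i\in I$. In particular, $x_0\in\G_M(f,X)$.
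\end{thm}
\textit{Proof:} The map $\Sol$ has non-empty values and a compact graph, and $W_i$ is a compact set containing $e^i$. Hence $F_i=\bigcup_{w\in W_i}\Sol(w)$ is non-empty and compact. Suppose that $\bigcap_iF_i=\emptyset$. Then
$$\phi_i(x)=\frac{\dist(x,F_i)}{\sum_{j\in I}\dist(x,F_j)},\qquad i\in I,$$
defines a continuous map $\phi:X\to S^m$. The correspondence $w\mapsto\conv\phi(\Sol(w))$ on $S^m$ has non-empty convex values, and its graph is closed by compactness and Carath\'eodory's theorem. Kakutani's theorem \cite{kak} states that such a correspondence on a compact convex set has a fixed point. So there are $w\in S^m$ and $x_1,\ldots,x_s\in\Sol(w)$ with
\begin{equation}\label{eq:fix}
w\in\conv\{\phi(x_1),\ldots,\phi(x_s)\}.
\end{equation}

Take $w'$ from Theorem \ref{t:sparse}. Let $J=\supp w'$, and let $v$ be the restriction of $w'$ to $J$. We claim that $w'\in W_i$ for some $i\in J$. Otherwise $(B_Jv)_i>v_i>0$ for all $i\in J$, so $B_Jv\geq\theta v$ componentwise for some $\theta>1$. Then $B_J^tv\geq\theta^tv$ for all $t\in\mathbb{N}$, which gives $\rho(B_J)\geq\theta$. Since $|J|\leq h(X)$, this contradicts admissibility.

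For this index $i$, all the points $x_a$ lie in $\Sol(w')\subseteq F_i$. Thus $\phi_i(x_a)=0$ for every $a$, and \eqref{eq:fix} gives $w_i=0$. But $i\in J\subseteq\supp w$, a contradiction. Therefore $\bigcap_iF_i$ contains a point $x_0$, and Lemma \ref{l:cert} applies to it.\hfill$\Box$\\

\noindent Together with \eqref{eq:mixed} and \eqref{eq:scalar}, this answers \textbf{Q1}.

\begin{cor}\label{c:mixed}
Let $X$ be a non-empty intersection of $\mathbb{Z}^{n_1}\times\R^{n_2}$ with a compact convex set, and let $\hat M=2^{n_1}(n_2+1)-1$. Then $\G_{\hat M}(f,X)\neq\emptyset$ for every $m$ and every convex $f$.
\end{cor}

\begin{remark}\label{rm:kkt}\rm
Suppose that $X=\{x\in\R^n:g_r(x)\leq0,\ r=1,\ldots,l\}$ is compact, the $g_r$ are convex, and Slater's condition holds. Apply Theorem \ref{t:exist} with $\hat M=n$. Put $\tau^i_j=w^i_j/(nw^i_i)$ for $j\neq i$ and $\tau^i_i=1-\sum_{j\neq i}\tau^i_j$, so that $\tau^i\in S^m$. The scalar KKT theorem gives $\mu^i\in\R^l_+$ with $\mu^i_rg_r(x_0)=0$ for all $r$ and
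$$0\in\partial f_i(x_0)+n\sum_{j\neq i}\tau^i_j\,\partial f_j(x_0)+\sum_{r=1}^l\mu^i_r\,\partial g_r(x_0),\qquad i\in I.$$
So the $m$ saddle point conditions of \cite[Section 4]{kes} always have a common solution with $\hat M=n$ and $\epsilon=0$.
\end{remark}

\begin{remark}\label{rm:linear}\rm
For linear objectives $f_i=\langle a_i,\cdot\rangle$, the bound $n$ needs no fixed point. Let $c$ be the centroid of $K=\conv\{a_i:i\in I\}$. The Minkowski--Radon inclusion $-(K-c)\subseteq n(K-c)$ shows that, for each $i$, the point $c$ is a convex combination of the $a_j$ in which $a_i$ has weight at least $1/(n+1)$. By Lemma \ref{l:cert}, every minimizer of $\langle c,\cdot\rangle$ on $X$ satisfies the bound $n$.

Equal weights fail even in this case. Let $m\geq3$, $X=[0,1]$, $f_1=\cdots=f_{m-1}=x$ and $f_m=-(m-2)x$. The sum is minimized only at $0$, where the trade-off is $m-2$.
\end{remark}

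\noindent For approximate solutions, the feasible set may be unbounded.

\begin{thm}\label{t:closed}
Let $X$ be closed, let $f$ be convex with each $f_i$ bounded below on $X$, and let $M$ be admissible for $X$. Then $\G_{M,\epsilon}(f,X)\neq\emptyset$ for every $\epsilon\in\inte\R^m_+$.
\end{thm}
\textit{Proof:} For large $R$ and $w\in S^m$, put $X^R=\{x\in X:\|x\|\leq R\}$, $\sigma_R(w)=\min_{X^R}\langle w,f\rangle$ and $\sigma(w)=\inf_X\langle w,f\rangle$. The function $\sigma$ is finite, concave and upper semicontinuous. A finite concave function on a polytope is lower semicontinuous \cite[Theorem 10.2]{rock}, so $\sigma$ is continuous. By Dini's theorem, the continuous functions $\sigma_R$ decrease to $\sigma$ uniformly.

Fix $R$ with $\sigma_R-\sigma\leq\min_j\epsilon_j$. Since $h(X^R)\leq h(X)$, Theorem \ref{t:exist} gives $x_0\in X^R$ and $w^i\in W_i$ with
$$\langle w^i,f(x_0)\rangle=\sigma_R(w^i)\leq\sigma(w^i)+\langle w^i,\epsilon\rangle,\qquad i\in I.$$
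Lemma \ref{l:cert} completes the proof.\hfill$\Box$\\

\noindent With infinitely many criteria, Geoffrion's estimate for weighted sums is no longer available, which led Engau \cite{engau} to modify the definition of properness. Our bound does not involve $m$, so it gives existence under the original definition.

\begin{cor}\label{c:infinite}
Let $\Omega$ be a non-empty compact metric space, and let $f:\Omega\times\R^n\to\R$ be continuous, and convex in its second argument. If $X$ is compact and $2\leq h(X)<\infty$, then there is $x_0\in X$ such that, for all $x\in X$,
$$\max_{t\in\Omega}\bigl(f(t,x_0)-f(t,x)\bigr)\leq(h(X)-1)\max_{t\in\Omega}\bigl(f(t,x)-f(t,x_0)\bigr).$$
\end{cor}
\textit{Proof:} Let $t_1,t_2,\ldots$ be a dense sequence in $\Omega$. Apply Theorem \ref{t:exist} to the objectives $f(t_1,\cdot),\ldots,f(t_m,\cdot)$ with $\hat M=h(X)-1$. The resulting point $x_m$ satisfies the displayed inequality with both maxima taken over $\{t_1,\ldots,t_m\}$. Indeed, this follows from Definition \ref{d:geo} when the left side is positive, and otherwise the right side is non-negative. Since $f$ is uniformly continuous on $\Omega\times X$, any cluster point $x_0$ of $\{x_m\}$ has the required property.\hfill$\Box$

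\section{Sharpness and the characterization of safe bounds}
We now show that Theorem \ref{t:exist} cannot be improved for any compact set. Fix the array $M$. Call a non-empty compact set $X$ \emph{deficient} if $\G_M(f,X)=\emptyset$ for some convex map $f$ with $m$ components. We shall reduce $X$, through a finite chain of flat limits, to a union of disjoint faces of a simplex. On such a set, affine objectives suffice. The first lemma carries an example back along the chain.

\begin{lem}\label{l:lift}
If a flat limit of a compact set $X$ is deficient, then $X$ is deficient.
\end{lem}
\textit{Proof:} Let $Z$, $C_\nu$, $p_\nu$ and $q_\nu$ be as in Definition \ref{d:flat}, and let $\varphi$ be convex with $\G_M(\varphi,Z)=\emptyset$. Replace each $\varphi_i$ by the supremum of the affine functions $\varphi_i(z)+\langle\xi,\cdot-z\rangle$, where $z\in Z$ and $\xi\in\partial\varphi_i(z)$. This leaves $\varphi$ unchanged on $Z$. Since $Z$ is compact, all the slopes $\xi$ have norm at most some $L>0$. So each $\varphi_i$ is now $L$-Lipschitz, and by (F1) the map
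$$F=\varphi\circ p_\nu+Lq_\nu e$$
is convex, each component being a supremum of convex functions.

Take $\eta>0$ from Lemma \ref{l:uniform} for $\varphi$ and $Z$, and put $\beta=\eta/(4L)$. Fix $\nu$ so that $|q_\nu|\leq\beta$ on $X':=X\cap C_\nu$ and the Hausdorff distance between $p_\nu(X')$ and $Z$ is at most $\beta$. Given $x\in X'$, choose in turn $z\in Z$, $z'\in Z$ and $x'\in X'$ with
$$\|z-p_\nu(x)\|\leq\beta,\qquad\varphi(z')-\varphi(z)+\eta e\in D,\qquad\|p_\nu(x')-z'\|\leq\beta.$$
Then $F(x')-F(x)\leq\varphi(z')-\varphi(z)+\eta e$ componentwise, so $F(x')-F(x)\in D$ by \eqref{eq:D}. Thus the set
$$U=\{x\in X:F(x')-F(x)\in D\text{ for some }x'\in X'\},$$
which is open in $X$, contains $X'$.

Put $f=F+\Lambda\dist(\cdot,C_\nu)e$ with $\Lambda>0$. This map is convex, equals $F$ on $X'$, and is at least $F$ everywhere. By \eqref{eq:D}, no point of $U$ lies in $\G_M(f,X)$. On the compact set $X\setminus U$, the distance to $C_\nu$ is bounded away from zero. Fix $x'\in X'$. For large $\Lambda$ we then have $f(x')-f(x)\in-\inte\R^m_+\subseteq D$ for all $x\in X\setminus U$. Hence $\G_M(f,X)=\emptyset$.\hfill$\Box$

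\begin{defn}
A block decomposition of a compact set $Z$ is a representation $Z=Z_1\cup\cdots\cup Z_r$ by non-empty compact sets with $\sum_{t=1}^r(\dim Z_t+1)=\dim Z+1$.
\end{defn}
Affine bases of the blocks together form an affine basis of $\aff Z$. The sum of the barycentric coordinates belonging to the block $Z_s$ equals one on $\aff Z_s$ and zero on the affine hulls of the other blocks. Therefore, for non-empty compact convex sets $K_t\subseteq\aff Z_t$,
\begin{equation}\label{eq:join}
Z\cap\conv(K_1\cup\cdots\cup K_r)=(Z_1\cap K_1)\cup\cdots\cup(Z_r\cap K_r).
\end{equation}
The next lemma splits a non-convex set into blocks without lowering its dimension. It starts from the lifting to a paraboloid that underlies Delaunay subdivisions.

\begin{lem}\label{l:split}
Let $Z\subseteq\R^d$ be compact and not convex, with $\dim Z=d$. Then there are compact convex sets $C_\nu$ meeting $Z$, affine maps $A_\nu:\R^d\to\R^d$ and a simplex $\Delta$ with the following properties. The sets $A_\nu(Z\cap C_\nu)$ converge to a compact set $Z^*$, and $Z^*\cap\Delta$ has dimension $d$ and a block decomposition with at least two blocks.
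\end{lem}
\textit{Proof:} On $\conv Z$ define the convex function
$$\psi(x)=\min\bigl\{t:(x,t)\in\conv\{(z,\|z\|^2):z\in Z\}\bigr\}.$$
As $Z$ is closed and not convex, the open set $(\inte\conv Z)\setminus Z$ is non-empty. A convex function is differentiable on a dense subset of the interior of its domain \cite[Theorem 25.5]{rock}, so this open set contains a point $x_0$ where $\psi$ is differentiable. Put
$$q(z)=\|z\|^2-\psi(x_0)-\langle\nabla\psi(x_0),z-x_0\rangle,\qquad N_\delta=\{z\in Z:q(z)\leq\delta\}.$$
We have $q\geq0$ on $Z$. A convex combination attaining $\psi(x_0)$ shows that $x_0\in\conv N_0$. Since $x_0\notin Z$, the set $N_0$ has at least two points. It lies on the sphere $\{q=0\}$, so each of its points is an extreme point of $\conv N_0$. Each $N_\delta$ is the intersection of $Z$ with a closed ball.

We claim that $\dim N_\delta=d$ for $\delta>0$. Otherwise some non-constant affine function $\ell$ vanishes on $N_\delta$, and hence at $x_0$. Since $q>\delta$ on $Z\setminus N_\delta$, we have $q\geq\theta\ell$ on $Z$ for a small $\theta>0$. The affine function $\psi(x_0)+\langle\nabla\psi(x_0),\cdot-x_0\rangle+\theta\ell$ then lies below $\|\cdot\|^2$ on $Z$, and so below $\psi$. It equals $\psi$ at $x_0$. This gives a second subgradient at $x_0$, contrary to differentiability.

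Choose affine coordinates $z=(z',z'')\in\R^a\times\R^b$ in which $\aff N_0=\R^a\times\{0\}$. Here $a\geq1$ and $a+b=d$. Write $N_0=N\times\{0\}$. By the claim, the second components of the points of $N_\delta$ span $\R^b$. Let $T_\delta$ be the map given by Lemma \ref{l:auer} for the set of these components, and put $A_\delta(z',z'')=(z',T_\delta z'')$. If $b=0$, let $A_\delta$ be the identity. Along some sequence $\delta\downarrow0$, the sets $A_\delta N_\delta$ converge to a compact set $Z^*$. Since $N_\delta\to N_0$,
$$N\times\{0\}\subseteq Z^*\subseteq N\times[-1,1]^b.$$
Also, each unit vector of $\R^b$ is the second component of a point of $Z^*$. Hence $\dim Z^*=d$.

Let $V\subseteq Z^*$ be an affine basis of $\R^d$, and put $\Delta=\conv V$. Partition $V$ into classes $V_1,\ldots,V_r$ according to the first component. Then $r\geq2$, because $a\geq1$. The first component of any point of $Z^*\cap\Delta$ is an extreme point of $\conv N$, so the point is a convex combination of the vertices in a single class. Thus the sets $Z^*\cap\conv V_t$, of dimensions $|V_t|-1$, form a block decomposition of $Z^*\cap\Delta$.\hfill$\Box$

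\begin{prop}\label{p:flat}
Let $J\subseteq I$ satisfy $\rho(B_J)>1$, and let $k=|J|$. Then every compact set $Z\subseteq\R^{k-1}$ with $\dim Z=k-1$ is deficient.
\end{prop}
\textit{Proof:} Renumber the objectives so that $J=\{1,\ldots,k\}$, and write $\rho=\rho(B_J)$. Then $k\geq2$ and $B_J$ is irreducible. By the Perron--Frobenius theorem there are positive numbers $\pi_i$ with $\sum_{i\in J}\pi_iB_{ij}=\rho\pi_j$ for all $j\in J$. For $i\in J$, define $v^i\in\R^m$ by
$$v^i_i=-\rho\pi_i,\qquad v^i_j=\pi_i/M_{ij}\quad(j\in J\setminus\{i\}),\qquad v^i_j=0\quad(j\notin J).$$
Then $v^1+\cdots+v^k=0$, and every $v^i$ lies in $D$ because $\rho>1$.

Every $Z$ has a block decomposition with one block, and no decomposition has more than $k$ blocks. We use downward induction on the number $r$ of blocks in a given decomposition $Z=Z_1\cup\cdots\cup Z_r$.

\emph{Case 1: all blocks are convex.} This includes the case $r=k$, where the blocks are points. Choose an affine basis $V_t\subseteq Z_t$ of each $\aff Z_t$. List the chosen points block after block as $z^1,\ldots,z^k$, and put $z^{k+1}=z^1$. By \eqref{eq:join},
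$$\Sigma:=\bigcup_{t=1}^r\conv V_t=Z\cap\conv\{z^1,\ldots,z^k\},$$
so $\Sigma$ is a flat limit of $Z$. Since the $v^i$ sum to zero, there is an affine map $\varphi:\R^{k-1}\to\R^m$ with
$$\varphi(z^{i+1})-\varphi(z^i)=v^i,\qquad i=1,\ldots,k.$$
Let $z\in\conv V_t$, where $V_t=\{z^a,\ldots,z^b\}$. If $z$ has a barycentric coordinate $\lambda>0$ at some $z^i$ with $a\leq i<b$, then $z'=z+\lambda(z^{i+1}-z^i)$ lies in $\Sigma$, and $\varphi(z')-\varphi(z)=\lambda v^i\in D$. Otherwise $z=z^b$, and $\varphi(z^{b+1})-\varphi(z)=v^b\in D$. Hence $\G_M(\varphi,\Sigma)=\emptyset$, and $Z$ is deficient by Lemma \ref{l:lift}.

\emph{Case 2: some block, say $Z_1$, is not convex.} Apply Lemma \ref{l:split} to $Z_1$ within $\aff Z_1$, obtaining $C_\nu$, $A_\nu$, $Z^*$ and $\Delta$. Extend each $A_\nu$ to an affine map of $\R^{k-1}$ that fixes $Z_2,\ldots,Z_r$ pointwise. This is possible because the bases of the blocks are jointly affinely independent. Replace $C_\nu$ by $\conv(C_\nu\cup Z_2\cup\cdots\cup Z_r)$. By \eqref{eq:join}, the set
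$$Z'=Z^*\cup Z_2\cup\cdots\cup Z_r$$
is a flat limit of $Z$. Since $\aff Z^*=\aff Z_1$, we may apply \eqref{eq:join} to $Z'$ as well. It shows that
$$Z''=(Z^*\cap\Delta)\cup Z_2\cup\cdots\cup Z_r$$
is a flat limit of $Z'$. The set $Z''$ has dimension $k-1$ and a decomposition with more than $r$ blocks, so it is deficient by the induction hypothesis. Two applications of Lemma \ref{l:lift} show that $Z$ is deficient.\hfill$\Box$\\

\noindent The following theorem is our main result. It answers \textbf{Q2} and \textbf{Q3}.

\begin{thm}\label{t:main}
Let $X\subseteq\R^n$ be non-empty and compact, let $M$ be a bound array for $m\geq2$ objectives, and fix $\epsilon\in\R^m_+$. The following are equivalent.
\begin{description}
\item[$(i)$] $\G_{M,\epsilon}(f,X)\neq\emptyset$ for every convex $f:\R^n\to\R^m$.
\item[$(ii)$] $\rho(B_J)\leq1$ for every non-empty $J\subseteq I$ with $|J|\leq h(X)$.
\end{description}
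In particular, a scalar bound $\hat M>0$ has property $(i)$ if and only if
$$\hat M\geq\min\{m,h(X)\}-1.$$
\end{thm}
\textit{Proof:} Since $\G_M(f,X)\subseteq\G_{M,\epsilon}(f,X)$, Theorem \ref{t:exist} shows that $(ii)$ implies $(i)$.

Suppose that $(ii)$ fails for a set $J$ of size $k$, so that $2\leq k\leq h(X)$. By Proposition \ref{p:helly}, $X$ has a flat limit of dimension $k-1$ in $\R^{k-1}$. This limit is deficient by Proposition \ref{p:flat}, and so is $X$ by Lemma \ref{l:lift}. Lemma \ref{l:uniform} now gives a convex $f$ and $\eta>0$ with $\G_{M,\eta e}(f,X)=\emptyset$. For $t>0$ so large that $\epsilon/t\leq\eta e$,
$$\G_{M,\epsilon}(tf,X)=\G_{M,\epsilon/t}(f,X)=\emptyset.$$
Thus $(i)$ fails. The last assertion follows from \eqref{eq:scalar}.\hfill$\Box$

\begin{remark}\rm
For a compact convex set with more than one point, the least safe bound is $\min\{m-1,\dim X\}$. Corollary \ref{c:mixed} is sharp whenever $m\geq2^{n_1}(n_2+1)$, because a critical family for $\mathbb{Z}^{n_1}\times\R^{n_2}$ remains critical for the intersection of this set with a large ball. For a compact subset of $\R$ with more than one point, we have $h(X)=2$, and condition $(ii)$ reads $M_{ij}M_{ji}\geq1$ for all $i\neq j$.
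\end{remark}

\noindent Arguments that apply Helly's theorem to level sets, as in \cite{en}, need only the convexity of those sets. The next example shows that this is not enough for our result.

\begin{example}\rm
Let $X=\{0,1,\ldots,m\}\subset\R$, so that $h(X)=2$. Suppose that $\hat M(\hat M+1)<m-1$, and choose $a$ with $\hat M<a<(m-1)/(\hat M+1)$. Let $f_i(x)=0$ for $x\leq i-1$ and $f_i(x)=x-i-a$ for $x\geq i$, with linear interpolation in between. Each $f_i$ is continuous and quasiconvex.

Moving from $i-1$ to $i$ lowers $f_i$ by $a>\hat M$ and raises no objective by more than $1$. Moving from $m$ to $0$ lowers $f_1$ by $m-1-a>\hat Ma$ and raises no objective by more than $a$. Hence $\G_{\hat M}(f,X)=\emptyset$. So quasiconvex objectives admit no bound independent of $m$, even in one variable, where the bound $1$ is safe for convex objectives.
\end{example}

\section{Concluding remarks}
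Theorem \ref{t:main} tells a decision maker exactly which trade-off bounds can be imposed knowing only the feasible set, the number of objectives and their convexity. The value $m-1$ obtained from weighted sums is the least safe bound while $m\leq h(X)$. Beyond that point, adding objectives does not raise it. By Remark \ref{rm:kkt}, the saddle point and KKT conditions of \cite{kes} can be satisfied with $\hat M=n$ in every compact convex problem that satisfies Slater's condition.

Our existence proof uses a fixed point theorem and gives no efficient algorithm. We do not know whether an $(n,\epsilon)$-Geoffrion proper solution of a convex problem in $n$ variables can be computed in polynomial time, even for quadratic objectives on a box.

\end{document}
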